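# On the complexity of memoryless descent methods with exact linesearches

Claude

*Autonomous unpublished manuscript*

**Abstract**

Steepest descent with exact linesearches may need essentially $\epsilon^{-2}$ iterations to bring the gradient norm below $\epsilon$. It is examined how far this lower bound extends to other directions and to smoother functions, each linesearch stopping at the first local minimizer. In three or more variables, every method whose descent direction is a continuous function of the current gradient is shown to need a multiple of $\epsilon^{-2}$ iterations in the worst case, even on convex $C^\infty$ functions. In two variables this is false. For the direction $-Mg$, where $M$ is a fixed matrix with positive definite symmetric part, the complexity depends on the irrationality exponent $\mu$ of a rotation number attached to $M$. If the derivatives of orders $1$ to $p$ are Lipschitz continuous and $p\ge\mu+1$, the worst-case exponent is exactly $2-1/(\mu+1)$. For almost every $M$, it is $2$ when $p=1$, $7/4$ when $p=2$ and $5/3$ when $p\ge3$.

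## 1 Introduction

If a function is bounded below and has a Lipschitz continuous gradient, steepest descent finds a point with gradient norm at most $\epsilon$ in $O(\epsilon^{-2})$ iterations (Nesterov, 2004). Cartis, Gould and Toint (2010) proved this essentially sharp for inexact linesearches. The same authors (2012) treated exact linesearches by trapping the iterates in a planar corridor, where they zigzag for $\epsilon^{-2+\tau}$ iterations. Examples depending on $\epsilon$ remove the loss $\tau$ for Goldstein linesearches (Cartis, Gould and Toint, 2017), whereas the count on any one function is $o(\epsilon^{-2})$ (Gratton, Sim and Toint, 2024).

Lower bounds are now also known for arbitrary first-order algorithms. When only the gradient is Lipschitz continuous, the exponent two is optimal in high dimension (Carmon, Duchi, Hinder and Sidford, 2020) and in fixed dimension (Zhou, Liu and Suzuki, 2026). For deterministic algorithms, four variables suffice (Ou, Paudice and Wang, 2027). These results cannot extend to smoother functions. With Lipschitz second or third derivatives, methods with memory achieve the exponents $7/4$ and $5/3$ (Carmon, Duchi, Hinder and Sidford, 2017), and these are the best deterministic dimension-free values (Zhou, 2026).

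The corridor example relies on the search directions repeating with period two. We ask whether slow convergence survives when the direction is altered so as to break this period. In three variables it does, because a connectedness argument provides a two-cycle for every continuous choice of direction. In two variables the cycle can be destroyed, and for linear choices the complexity then depends on how well an angle is approximated by rationals. Our planar upper bounds serve to delimit the lower bound. They are not records among all algorithms, since $O(\epsilon^{-1})$ evaluations suffice in the plane (Hollender and Zampetakis, 2025).

Our examples borrow the corridor of Cartis et al. (2012), and the analysis of zigzags on quadratics goes back to Akaike (1959). Rotated gradients appear in a worst-case example of de Klerk, Glineur and Taylor (2017), where the sense of rotation alternates and the zigzag is preserved. Kalousek (2017) breaks the zigzag on quadratics with random steplengths, and Bouwmeester, Dougherty and Knyazev (2015) study nonsymmetric preconditioning of steepest descent for linear systems. We know of no earlier version of the two theorems below.

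Section 2 describes the methods and states the results, and Section 3 treats three or more variables. The planar upper bound is proved in Section 4, and the planar examples are constructed and verified in Section 5. Section 6 concludes.

## 2 Memoryless methods with exact linesearches

We consider the minimization of $f:\mathbb R^n\to\mathbb R$ and write $g_k=\nabla f(x_k)$. A *rule* is a continuous map $D:\mathbb R^n\setminus\{0\}\to\mathbb R^n$ such that $\langle g,D(g)\rangle<0$ for all $g\ne0$. It defines the iteration

$$x_{k+1}=x_k+s_ke_k,\qquad e_k=D(g_k)/\|D(g_k)\|, \tag{2.1}$$

where $s_k>0$ is the first local minimizer of $\varphi_k(s)=f(x_k+se_k)$, as in Theorem 4.4 of Cartis et al. (2012). The method stops if there is no such minimizer, which does not occur during the iterations counted in our examples. Our upper bounds use only that

$$\varphi_k\text{ is nonincreasing on }[0,s_k]\quad\text{and}\quad\langle g_{k+1},e_k\rangle=0. \tag{2.2}$$

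Given an integer $p\ge1$, our assumptions are the following.

**AF.0** $\;f(x_0)-\inf f\le1$.

**AF.p** $\;f$ is $p$ times continuously differentiable, and its derivatives of orders $1,\dots,p$ are Lipschitz continuous with constant one.

Let $N_p(\epsilon)$ be the largest number of iterations that (2.1) can perform, under these assumptions, before $\|g_k\|\le\epsilon$. Its *exponent* is

$$E_p=\limsup_{\epsilon\to0}\frac{\log N_p(\epsilon)}{\log(1/\epsilon)}.$$

The letters $c$ and $C$ denote positive constants whose values may change from line to line. They may depend on $p$, on the rule and on the Diophantine parameters below, but not on $\epsilon$.

**Theorem 2.1** *Let $n\ge3$ and let $D$ be any rule.*

*(i) For each $p$, and each $\epsilon$ below a threshold depending only on $p$, the method takes at least $1/(3\epsilon^2)$ iterations on some convex $C^\infty$ function satisfying AF.0 and AF.p.*

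*(ii) Suppose that the direction of $D(\lambda g)$ does not depend on $\lambda>0$. Then there are a single convex function, bounded below and with bounded derivatives of each order at least two, and a starting point, such that $\|g_k\|\ge c/(\sqrt k\log k)$ for all $k\ge2$.*

*Both statements also hold for steepest descent when $n=2$.*

Steepest descent needs at most $\lceil2\epsilon^{-2}\rceil$ iterations, so for $n\ge3$ no rule improves its guarantee by more than a constant factor.

Now let $n=2$ and $D(g)=-Mg$. Write $M=S+\omega J$, where $S$ is symmetric positive definite and $J$ is the rotation by $\pi/2$, and set

$$\alpha=\arctan\frac{\omega}{\sqrt{\det S}},\qquad \rho=\frac12+\frac\alpha\pi\in(0,1).$$

Let $\mu\in[2,\infty]$ be the supremum of the $\nu$ for which $|\rho-m/q|<q^{-\nu}$ has infinitely many integer solutions $(m,q)$ with $q\ge1$. With this definition, rational numbers have $\mu=\infty$. Every value in $[2,\infty]$ occurs, and $\mu=2$ for almost every $\rho$ (see Bugeaud, 2004). For each $\nu>\mu$,

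$$|q\rho-m|\ge c\,q^{1-\nu}\quad\text{for all integers } m \text{ and } q\ge1. \tag{2.3}$$

The number $\rho$ is *badly approximable* if (2.3) holds with $\nu=2$.

**Theorem 2.2** *Let $n=2$ and $D(g)=-Mg$ as above.*

*(i) If $p=1$ or $\rho$ is rational, $N_p(\epsilon)$ is of exact order $\epsilon^{-2}$.*

*(ii) If $p\ge2$, then, with the convention $1/\infty=0$,*

$$2-\frac1{\mu+1}\;\le\;E_p\;\le\;2-\frac1\mu\left(1-\frac1{\min[p,\mu+1]}\right).$$

*Hence $E_p=2$ if and only if $\mu=\infty$, and $E_p=2-1/(\mu+1)$ whenever $p\ge\mu+1$.*

*(iii) If $\mu=2$, which is the case for almost every $M$, then $E_2=7/4$ and $E_p=5/3$ for all $p\ge3$. If $\rho$ is badly approximable, $N_p(\epsilon)$ is of exact order $\epsilon^{-7/4}$ and $\epsilon^{-5/3}$, respectively.*

Steepest descent has $\rho=1/2$. Turning its direction by about $21.2^\circ$, so that $\rho=(\sqrt5-1)/2$, gives the orders in (iii).

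## 3 Constructing a zigzag in three or more variables

We first show that every rule has a two-cycle.

**Lemma 3.1** *Let $n\ge3$ and $\gamma>0$. There are vectors $a$ and $b$ of norm $\gamma$ such that $\langle D(a),b\rangle=\langle D(b),a\rangle=0$.*

**Proof.** Let $\Sigma$ be the sphere of radius $\gamma$. On $\Sigma\times\Sigma$, define $F(a,b)=-\langle D(a),b\rangle$ and $F^*(a,b)=F(b,a)$. The compact set $X=\{F=0\}$ projects onto the first factor, and its fibres are spheres of dimension $n-2\ge1$. It is therefore connected.

If the lemma fails, $F^*$ has a constant sign on $X$. By symmetry, $F$ has the same sign on $\{F^*=0\}$. If this sign is positive, $\max[F,F^*]$ never vanishes, and if it is negative, $\min[F,F^*]$ never vanishes. But both functions are positive at $(a,a)$ and negative at $(a,-a)$, which contradicts the connectedness of $\Sigma\times\Sigma$. □

For steepest descent in the plane, any orthogonal pair has this property. Given a pair, put $w=\frac12(a+b)$ and $y=\frac12(a-b)$. These vectors are orthogonal and nonzero, and

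$$\langle D(a),w\rangle=\langle D(a),y\rangle<0,\qquad\langle D(b),w\rangle=-\langle D(b),y\rangle<0. \tag{3.1}$$

**Proof of Theorem 2.1.** (i) Take $\gamma=1.1\epsilon$ and $\hat y=y/\|y\|$. Fix a smooth convex function $\Gamma$ with $\Gamma(t)=0$ for $t\le-1$ and $\Gamma(t)=t$ for $t\ge1$, and define

$$f(x)=\gamma\,\Gamma\big(\langle w,x\rangle/\gamma\big)+\tfrac12\langle\hat y,x\rangle^2 .$$

This function is convex and nonnegative. Each derivative of order at least two of its first term is $O(\gamma)$, and $w\perp\hat y$, so AF.p holds for small $\epsilon$.

Where $\langle w,x\rangle>\gamma$, the gradient equals $a$ on the hyperplane $\langle\hat y,x\rangle=\|y\|$, and equals $b$ on the hyperplane $\langle\hat y,x\rangle=-\|y\|$. By (3.1), the search from either hyperplane reaches the other after $\langle w,x\rangle$ has decreased by $2\|y\|^2\le2\gamma^2$. The slope vanishes there, so this point is the unique minimizer on the line. Start on the first hyperplane with $f(x_0)=1$. The gradient norm then equals $\gamma>\epsilon$ for at least $(1-O(\gamma))/(2\gamma^2)\ge1/(3\epsilon^2)$ iterations.

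(ii) Take $\gamma=1$, $u=-\langle w,x\rangle$ and $v=\langle y,x\rangle$. Let $f=1/\log u+\frac12v^2$ for $u\ge3$, and extend the first term to a smooth convex function that is affine for $u\le2$. For $u\ge3$ we have $\nabla f=\sigma(u)w+vy$, where $\sigma(u)=1/(u\log^2u)$.

Start at $u_0=3$, $v_0=\sigma(3)$. By (3.1), the iterates satisfy $v_k=(-1)^k\sigma(u_k)$, their gradients are alternately $\sigma(u_k)a$ and $\sigma(u_k)b$, and

$$u_{k+1}-u_k=\sigma(u_k)+\sigma(u_{k+1})\le2\sigma(u_k).$$

Hence $u_k^2\log^2u_k$ increases by at most $C$ per iteration. This gives $u_k\log u_k\le C\sqrt k$ for $k\ge1$, and the bound on $\|g_k\|=\sigma(u_k)$ follows. □

## 4 An upper bound in the plane

The substitution $x=S^{1/2}\tilde x$ replaces $M$ by $I+(\tan\alpha)J$. It changes gradient norms and Lipschitz constants by bounded factors. Multiplying $f$ by a constant does not change the iterates, so such factors only rescale $\epsilon$. We may therefore assume from now on that $e_k$ is $-g_k/\|g_k\|$ rotated by $\alpha$.

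Let $\theta_k\in(-\pi/2,\pi/2]$ be the inclination of the $k$-th search line. By (2.2),

$$\varphi_k'(0)=-\|g_k\|\cos\alpha,\qquad\theta_{k+1}=\theta_k+\pi\rho\pmod\pi. \tag{4.1}$$

We need three auxiliary results. The first concerns the decrease $\delta_k=f(x_k)-f(x_{k+1})$.

**Lemma 4.1** *Suppose that AF.p holds and $0<G\le\|g_k\|$.*

*(a) If $\varphi_k'(s)\le\varphi_k'(0)+hs$ on $[0,\ell]$, with $h>0$, then $\delta_k\ge c\|g_k\|\min[\ell,\|g_k\|/h]$. In particular, $\delta_k\ge cG^2$.*

*(b) $\delta_k\ge cG\min[s_k,G^{1/p}]$.*

**Proof.** For (a), the slope is negative before $s=\min[\ell,|\varphi_k'(0)|/h]$. Hence $s_k\ge s$ and $\delta_k\ge\frac12s|\varphi_k'(0)|$.

For (b), let $s\le s_k$ and let $Q$ be the Taylor polynomial of degree $p$ of $\varphi_k-\varphi_k(0)$ at zero. By (2.2), $|Q|\le\delta_k+s^{p+1}$ on $[0,s]$. Markov's inequality $s|Q'(0)|\le2p^2\max_{[0,s]}|Q|$ gives

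$$sG\cos\alpha\le2p^2(\delta_k+s^{p+1}).$$

Now take $s=\min[s_k,(G\cos\alpha/(4p^2))^{1/p}]$. □

Part (a) already gives $N_p(\epsilon)\le C\epsilon^{-2}$.

**Lemma 4.2** *Suppose that (2.3) holds and $T^{-1/(\nu-1)}\le\vartheta\le1$. Among any $T$ consecutive search lines, at least $\frac12T\vartheta$ make an angle at most $C\vartheta$ with any given line.*

**Proof.** Dirichlet's theorem gives a reduced fraction $m/q$ with $q\le T$ and $|q\rho-m|\le1/T$. By (2.3), $1/q\le C\vartheta$. Any $q$ consecutive search lines are within $\pi/q$ of the $q$ lines of a regular grid. At least $q\vartheta$ grid lines are within $\pi(\vartheta+1/q)$ of the given line. Finally, there are at least $T/(2q)$ disjoint groups of $q$ consecutive iterations. □

The third result will show that a long corridor is almost flat in one fixed direction.

**Lemma 4.3** *Let $z_1,\dots,z_5\in[-1,1]^2$. Suppose that $z_1,\dots,z_4$ are at mutual distances at least $\tau>0$, and that $z_1$ and $z_2$ lie on the axis $v=0$. Let $P(u,v)$ be a polynomial of degree at most three with $|P|\le1$ and $\|\nabla P\|\le1$ at the five points. Suppose also that either some $z_i$ has $|v|=1$, or $|P_{vv}|\le1$ on $[-1,1]^2$. Then the coefficients of $P$ are bounded by a constant depending only on $\tau$.*

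**Proof.** Otherwise, normalize and pass to a limit. We obtain a polynomial $P\ne0$ of degree at most three that vanishes, with its gradient, at five points. The first four are distinct, the first two are on the axis, and either some point is off the axis or $P_{vv}\equiv0$.

The polynomial vanishes on every line through two of these points. It cannot vanish on six lines, so three of the first four points lie on a line $\{L=0\}$. The quadratic $P/L$ vanishes at these three points, whence $P=L^2L_1$ with $L_1\neq0$ affine. Such a polynomial has no double zero off $\{L=0\}$. All five points are thus on this line, which must be the axis. Then $P$ is divisible by $v^2$ and $P_{vv}\equiv0$, which forces $P=0$. □

We also use a theorem of Yomdin (1983), in the form given by Bourgain, Korobkov and Kristensen (2015, Theorem 1.6 of the arXiv version):

*There is an integer $Y=Y(p)$ such that, for any polynomial $Q$ of degree at most $p$ on $\mathbb R^2$, any disc of radius $\ell$ and any $\gamma>0$, the values of $Q$ at the points of the disc where $\|\nabla Q\|\le\gamma$ can be covered by $Y$ intervals of length $2\gamma\ell$.*

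**Theorem 4.4** *Suppose that $p\ge2$ and that (2.3) holds for some $\nu\ge2$. Let $\bar p=\min[p,\nu+1]$. Then, for all $\epsilon\in(0,1)$,*

$$N_p(\epsilon)\le C\epsilon^{-2+(1-1/\bar p)/\nu}.$$

**Proof.** A *window* $W$ is a nonempty set of consecutive iterations performed before termination. Let $G_W=\min_{k\in W}\|g_k\|$ and $\Delta_W=\sum_{k\in W}\delta_k$. With $\beta=\nu/(\nu-1)\le2$, define

$$\Phi(T,G)=G\min\big[GT^\beta,\;G^{1/p},\;G^{1/(\nu+1)}\big],\qquad\eta=\min_W\frac{\Delta_W}{\Phi(|W|,G_W)},$$

the minimum being over finitely many windows. It is enough to prove that $\eta\ge c$. Indeed, every window of length $\lceil\epsilon^{-(1-1/\bar p)/\beta}\rceil$ then decreases $f$ by at least $c\epsilon^{1+1/\bar p}$, and AF.0 yields the result.

Let $W$ attain the minimum, and write $T=|W|$, $G=G_W$, $r=\Delta_W/G$ and $H=6Y+1$. If $T<H$, Lemma 4.1(a) gives $\eta\ge c$. We therefore assume that $T\ge H$ and that $\eta$ is below a small constant.

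Since $r\le\eta G^{1/p}$, Lemma 4.1(b) gives $s_k\le C\delta_k/G$ for $k\in W$. The iterates of $W$ are thus within distance $R=C_1r$ of each other, for a constant $C_1\ge1$.

• *We first find four well-separated iterates with small gradients.* Take $H$ consecutive subwindows $W'$ of length $\lfloor T/H\rfloor$, and put $K=4H^2$. The minimality of $W$ and the form of $\Phi$ imply that

$$\Delta_W\ge\Delta_{W'}\ge\frac{G_{W'}}{KG}\,\Delta_W .$$

Hence $G_{W'}\le KG$ and $\Delta_{W'}\ge Gr/K$. In each odd-numbered subwindow, select an iterate with gradient norm at most $KG$. The values of $f$ at these $3Y+1$ points differ pairwise by at least $Gr/K$.

Consider a disc of radius $\ell=r/(K(2K+5))$. Since $\ell^p\le G$, the Taylor polynomial of degree $p$ at its centre approximates $f$ to within $G\ell$, and $\nabla f$ to within $G$. If the disc contained more than $Y$ selected points, Yomdin's theorem would give two whose $f$-values differ by at most $(2K+4)G\ell<Gr/K$. This is impossible. A greedy choice therefore yields four selected points $z_1,\dots,z_4$ at mutual distances greater than $\ell$.

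• *We next show that*

$$r\vartheta\ge cGT,\qquad\text{where}\quad\vartheta=\max\big[T^{-1/(\nu-1)},\sqrt\sigma\big],\quad\sigma=G/r+r^2. \tag{4.2}$$

If $\sigma>1$, this follows from $\delta_k\ge cG^2$, so suppose that $\sigma\le1$. Choose orthonormal coordinates $(u,v)$ with origin $z_1$ and with $z_2$ on the $u$-axis, and subtract a constant so that $f(z_1)=0$. Let $P$ be the Taylor polynomial of degree $\min[p,3]$ at the origin. On $[-2R,2R]^2$,

$$\|\nabla^j(f-P)\|\le C\sigma r^{2-j}\qquad(j=0,1,2), \tag{4.3}$$

where for $p=2$ we used $r\le G/r$. In particular, $\|\nabla^2P\|\le C$ on this square.

Fix $k\in W$, and put $z_5=x_k$ and $\lambda=\|g_k\|/G\ge1$. At all five points,

$$|P|\le C\lambda\sigma r^2\qquad\text{and}\qquad\|\nabla P\|\le C\lambda\sigma r.$$

Let $w\le R$ be the largest of $r\sqrt\sigma$ and the five distances from the $z_i$ to the $u$-axis. Lemma 4.3 applies to $P(Ru,wv)/(C\lambda\sigma r^2)$. Its second alternative holds when $w=r\sqrt\sigma$, and its first holds otherwise. Together with (4.3), it shows that every unit vector $e=(e^u,e^v)$ satisfies

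$$|\langle e,\nabla^2f\,e\rangle|\le C\lambda\big(\sqrt\sigma+|e^v|\big)^2\quad\text{on }[-2R,2R]\times[-2w,2w].$$

Suppose that the $k$-th search line makes an angle at most $C\vartheta$ with the $u$-axis. The ray then stays in this rectangle for a length at least

$$c\,r\sqrt\sigma/\vartheta\;\ge\;c\,r\sigma/\vartheta^2\;\ge\;cG/\vartheta^2,$$

and $\varphi_k''\le C\lambda\vartheta^2$ there. Lemma 4.1(a) gives $\delta_k\ge cG^2/\vartheta^2$. By Lemma 4.2, $W$ contains at least $\frac12T\vartheta$ such iterations. Hence $Gr\ge cTG^2/\vartheta$, which is (4.2).

• *We finally solve (4.2) for $r$.* Since $\vartheta\le T^{-1/(\nu-1)}+\sqrt{G/r}+r$, we obtain

$$r\ge c\min\big[GT^\beta,\;GT^2,\;\sqrt{GT}\big].$$

Now $GT^2\ge GT^\beta$, and $\sqrt{GT}$ is the geometric mean of $GT^\beta$ and $G^{1/(\nu+1)}$ with weights $1/(2\beta)$ and $1-1/(2\beta)$. Thus $Gr\ge c\,\Phi(T,G)$, that is, $\eta\ge c$. □

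The same upper bound can be obtained with symmetric preconditioners, provided they are used cyclically. Take in turn $I$, $S_1$ and $S_2$, where

$$S_1=\begin{pmatrix}e^t&0\\0&e^{-t}\end{pmatrix},\qquad S_2^{-1}=\begin{pmatrix}\cosh t&\sinh t\\\sinh t&\cosh t\end{pmatrix},\qquad\sinh^2t<1.$$

Over one cycle, the search line is mapped by $-S_2^{-1}S_1J$. This matrix is similar to a rotation by $\pm\pi\rho$, where $\cos\pi\rho=\sinh^2t$. If this $\rho$ satisfies (2.3), then Lemma 4.2, applied to every third line, holds for $T\ge3$ with other constants. The rest of the proof needs only (2.2) and $\varphi_k'(0)\le-c\|g_k\|$.

## 5 Constructing and verifying the planar examples

All our examples are corridors of the form

$$f(u,v)=\phi(u)+\psi(z),\qquad z=v-h(u).$$

Here $\psi$ is smooth, even, nondecreasing in $|z|$, equal to $\frac12z^2$ for $|z|\le1$ and constant for $|z|\ge2$. We call the graph of $h$ the *floor*. Suppose that the derivatives of $h$ of orders $1$ to $p+1$, those of $\phi$ of orders $2$ to $p+1$, and $f(x_0)-\inf f$ are all bounded by constants. A constant multiple of $f$ then satisfies AF.0 and AF.p.

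At every iterate counted below, we shall have $\phi'=-\gamma$, $|z|\le1$ and $|h'|\le1$. Since $\langle\nabla f,(1,h')\rangle=-\gamma$ at such points, $\|g_k\|\ge\gamma/2$. We may therefore take $\epsilon=c\gamma$.

Fix a smooth function $\chi$ with values in $[0,1]$, equal to one on $[-1,1]$ and to zero outside $[-2,2]$. To *close* the corridor at $U$ is to set $\phi'(u)=-\gamma\chi(u-U)$ for $u\ge U$.

### 5.1 A straight corridor

Suppose that $\phi'=-\gamma$, that $|z|\le1$ and that the floor is straight with slope $t$. Along a search line that is not parallel to the floor,

$$\frac{du}{dz}=\kappa_k=\frac1{\tan\theta_k-t},$$

with $\kappa_k=0$ for a vertical line. On this line, $f$ equals $\frac12z^2-\gamma\kappa_kz$ up to a constant. If $z_k=\gamma\kappa_{k-1}$, it follows that

$$z_{k+1}=\gamma\kappa_k,\qquad u_{k+1}-u_k=\gamma\kappa_k(\kappa_k-\kappa_{k-1}),\qquad\delta_k=\tfrac12\gamma^2(\kappa_k-\kappa_{k-1})^2. \tag{5.1}$$

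We may prescribe any $\theta_{-1}$ not parallel to the floor by starting at $z_0=\gamma\kappa_{-1}$.

If $\rho$ is rational, the $\theta_k$ take finitely many values. Choose $\theta_{-1}$ so that none is zero, let $h=0$ and $u_0=0$, and close the corridor at $1/\gamma$. Each step has length at most $C\gamma$, so that

$$N_p(\epsilon)\ge c\epsilon^{-2}\quad\text{for all } p, \text{ if }\rho\text{ is rational.} \tag{5.2}$$

### 5.2 A winding corridor

For irrational $\rho$, some search lines are nearly parallel to a straight floor and produce long steps. We shorten these steps by bending the floor.

**Theorem 5.1** *Let $\nu\ge2$, and let $m/q$ be a reduced fraction with $q$ sufficiently large and $|\rho-m/q|\le q^{-\nu}$. Then, for every $p$, $N_p(\epsilon)\ge c\epsilon^{-2+1/(\nu+1)}$ at $\epsilon=c'q^{-\nu-1}$, where $c,c'>0$ do not depend on $q$.*

**Proof.** Take

$$h(u)=A\sin u,\qquad A=\tfrac15\sin\pi\rho,\qquad\phi(u)=-\gamma u,\qquad\gamma=\eta q^{-\nu-1},$$

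where $\eta$ is a small constant, and start at the origin. Write $\ell_k=|u_{k+1}-u_k|$. We shall see that $\ell_k<1/10$, so closing the corridor at $1/\gamma$ does not affect the iterations that start with $u_k\le1/\gamma$.

Call step $k$ *shallow* if $|\tan\theta_k|\le2A$, and *steep* otherwise. By (4.1), two consecutive steps are never both shallow.

• *Steep steps.* On a steep line, $z$ is a coordinate, and $\kappa=du/dz$ satisfies $|\kappa|\le1/A$ and $|d\kappa/dz|\le C$. For small $\gamma$, the slope $df/dz=z-\gamma\kappa$ is increasing on $|z|\le1$. If $|z_k|\le1$, we deduce that

$$|z_{k+1}|\le\gamma/A,\qquad\ell_k\le C(|z_k|+\gamma). \tag{5.3}$$

• *Shallow steps.* Such a step starts with $|z_k|\le\gamma/A$. As long as $f$ has not increased along the ray,

$$\psi(z)\le\frac{\gamma^2}{2A^2}+\gamma|u-u_k|.$$

On every interval of length $1/10$, the sine is at uniform distance at least $c$ from the affine functions. For small $\gamma$, the search must therefore end with $\ell_k<1/10$. The maximum $Z$ of $|z|$ over the step satisfies

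$$Z^2\le\gamma^2/A^2+2\gamma\ell_k. \tag{5.4}$$

Hence $Z\le C\sqrt\gamma$ and $Z\le C(\gamma+\ell_k)$. By induction, all steps are well defined and have $\ell_k<1/10$. By (5.3), a steep step satisfies

$$\ell_k\le C(\gamma+\ell_{k-1})\ \text{ after a shallow step},\qquad\ell_k\le C\gamma\ \text{ otherwise.} \tag{5.5}$$

• *Steps near a bend.* A *bend* is an interval $[\pi/3,2\pi/3]+2\pi j$. Consider a shallow step with $u_k$ within $1/4$ of a bend. As a function of $u$ along the step, $z$ satisfies $A/2\le z''\le A$. Let $B=\max|z'|$, so that $A\ell_k/4\le B\le3A$.

We have $|z'|\ge B/2$ on a subinterval of length $\ell_k/8$, whence $Z\ge B\ell_k/32$. Substituting this in (5.4) gives $Z\le C\gamma/B$, and so $\ell_k\le C\gamma/B^2$. Moreover, $B$ is at least the angle $\omega_k$ between the search line and the tangent to the floor at $u_k$. Thus

$$\ell_k\le C\min\big[\gamma^{1/3},\;\gamma/\omega_k^2\big]. \tag{5.6}$$

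By (5.5) and (5.6), every step starting within $1/10$ of a bend has $\ell_k\le1/(4q)$ if $\eta$ is small.

• *Crossing a block.* On a bend, the inclination $\Theta=\arctan h'$ of the floor satisfies $c\le|\Theta'|\le1/5$. A *block* is an interval $[\bar u,\bar u+K/q]$ contained in a bend. We choose the constant $K$ so that $\Theta$ varies by at least $\pi/q$ on $[\bar u+1/q,\bar u+(K-1)/q]$.

Let $k'$ and $k''$ be the first indices at which $u_k$ reaches or passes the left and right ends of a block. We claim that $k''-k'\ge T=\lfloor q^{\nu-1}/10\rfloor$.

Suppose not. The search lines of iterations $k'-1,\dots,k''-1$ are then within $\pi/(10q)$ of the lines of inclination $\theta_{k'}+\pi(k-k')m/q$. The latter form a regular grid, each line of which is used once in every $q$ iterations. Choose $u^*$ in the block, at distance at least $1/q$ from its ends, with $\Theta(u^*)$ midway between two grid lines.

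Suppose that $|u_k-u^*|\le1/q$ and that the grid line of iteration $k$ is at angle $(i-\frac12)\pi/q$ from $\Theta(u^*)$, where $i\ge1$. Then

$$\omega_k\ge\frac{(i-\frac12)\pi}q-\frac\pi{10q}-\frac1{5q}\ge\frac iq .$$

By (5.6), the sum of $\ell_k$ over the shallow steps among these is at most

$$C\gamma q^2\lceil T/q\rceil\sum_{i\ge1}i^{-2}\le C\gamma q^\nu.$$

Steps $k',\dots,k''-1$ must cover the interval $|u-u^*|\le1/(2q)$. Each step that meets this interval starts within $1/q$ of $u^*$, and so does its predecessor. Using (5.5), we obtain

$$1/q\le C\gamma q^\nu+C\gamma T\le C\eta/q,$$

which is false for small $\eta$. This proves the claim.

The interval $[0,1/\gamma]$ contains at least $cq/\gamma$ disjoint blocks. The method therefore takes at least $cq^\nu/\gamma\ge c\gamma^{-2+1/(\nu+1)}$ iterations. □

### 5.3 A corridor with flat passages

With less smoothness, we can let the long steps occur but make them gain almost nothing.

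**Theorem 5.2** *Let $\rho$ be irrational and $\epsilon$ sufficiently small. Then $N_1(\epsilon)\ge c\epsilon^{-2}$. If (2.3) holds for some $\nu\ge2$, then also*

$$N_2(\epsilon)\ge c\epsilon^{-E(\nu)},\qquad E(\nu)=\frac{6+1/(\nu-1)}{2+2(\nu-1)^2}.$$

**Proof.** Let $\theta_{-1}=0$ and $0<\theta\le1/10$, and let $-1=k_0<k_1<\cdots$ be the indices with $|\theta_k|\le\theta$. We need numbers $T$ and $\zeta$ such that, for all $j$, $k_{j+1}-k_j\ge T$ and the lines $k_j,\dots,k_{j+1}$ make pairwise angles at least $\zeta$.

- For $p=1$, take $\theta=1/10$ and any small $r>0$. The gaps $k_{j+1}-k_j$ are bounded, so $T=1$ and a constant $\zeta$ will do.
- For $p=2$, take $\theta$ small and $r=\theta^2$. By (2.3), we may take $T=c\theta^{-1/(\nu-1)}$. By Lemma 4.2 the gaps are at most $C\theta^{1-\nu}$, so (2.3) also allows $\zeta=c\theta^{(\nu-1)^2}$.

Set $\gamma=\eta r\zeta^2$, with $\eta$ a small constant. In both cases, $\theta^2\le r^{p-1}$ and $\gamma\le r^p$. Put $t_j=\tan\theta_{k_j}$ and $\tau_j=t_j-t_{j+1}$, so that $\zeta\le|\tau_j|\le3\theta$.

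We construct $f$ from left to right with the following properties:

- the floor is straight, with slope $t_{j+1}$, for $|u-j|\le1/4$;
- $\phi'=-\gamma$ for $|u-j|\le r$;
- iterate $k_j+1$ has $u=j$ and $z=\gamma/\tau_j$.

For $j=0$, the last condition defines $x_0$.

Suppose that these properties hold at $j$. The separation of the lines gives $\sum_{k_j\le k<k_{j+1}}\kappa_k^2\le C\zeta^{-2}$. By (5.1), iterations $k_j+1,\dots,k_{j+1}-1$ stay in the region $|u-j|\le r/2$, $|z|\le1/2$, and together decrease $f$ by at most $\gamma r$. Iteration $k_{j+1}$ then moves to the right along a line $v=\Lambda(u)$ parallel to the floor.

For $|u-j-1|\le1/4$, define

$$h(u)=\Lambda(j+1)-\gamma/\tau_{j+1}+t_{j+2}(u-j-1).$$

Join this to the previous affine piece by a fixed smooth partition of unity on $[j+\frac14,j+\frac34]$. The two pieces differ by a bounded amount there, so the derivatives of $h$ are bounded. The same holds for $\Psi(u)=\psi(\Lambda(u)-h(u))$ on $[j,j+1]$, and

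$$\Psi'=0\ \text{ on }[j,j+\tfrac14],\qquad\Psi'=\gamma+\tau_{j+1}^2(u-j-1)\ \text{ on }[j+\tfrac34,j+1].$$

With $\chi_0=\chi((u-j)/r)$ and $\chi_1=\chi((u-j-1)/r)$, define on $[j,j+1]$

$$\xi=-\gamma\chi_0+\tau_{j+1}^2(u-j-1)\chi_1-r^{p+1}(1-\chi_0-\chi_1),\qquad\phi'=\xi-\Psi'.$$

Then $\phi'=-\gamma$ within $r$ of both ends of the interval, and we keep this value up to $j+1+r$. Since $|\xi^{(i)}|\le Cr^{p-i}$ for $0\le i\le p$, the derivatives of $\phi$ of orders $2$ to $p+1$ are bounded.

The derivative of $f(u,\Lambda(u))$ is $-\gamma$ on $[j-r,j]$ and $\xi<0$ on $[j,j+1)$. Near $j+1$ it equals $\tau_{j+1}^2(u-j-1)$. The first minimizer is therefore at $u=j+1$, where $z=\gamma/\tau_{j+1}$. This completes the induction. The decrease along this step is at most $C(\gamma r+\theta^2r^2+r^{p+1})\le Cr^{p+1}$.

Stop the construction and close the corridor at $U=\lfloor r^{-p-1}\rfloor$. Continue $h$ affinely at both ends, and let $\phi'=-\gamma$ for $u\le0$. The total decrease along the path is at most $C$. The path meets every abscissa in $[0,U]$ and $\psi$ is bounded, so $\phi\ge f(x_0)-C$ everywhere. Hence $f(x_0)-\inf f\le C$.

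The method takes at least $TU$ iterations. For $p=1$, this is at least $c\gamma^{-2}$. For $p=2$, it is at least $c\theta^{-6-1/(\nu-1)}$, while $\gamma=c\theta^{2+2(\nu-1)^2}$. □

**Proof of Theorem 2.2.** Part (i) follows from Lemma 4.1(a), (5.2) and Theorem 5.2. It also covers (ii) for rational $\rho$.

For irrational $\rho$, Theorem 5.1 applies to infinitely many $q$ when $\nu=2$ or $2\le\nu<\mu$. This gives the lower bound in (ii). The upper bound follows from Theorem 4.4 by letting $\nu\downarrow\mu$, or from Lemma 4.1(a) if $\mu=\infty$.

If $\mu=2$, part (ii) gives $E_p=5/3$ for $p\ge3$ and $E_2\le7/4$. Since $E(\nu)\to7/4$ as $\nu\downarrow2$, Theorem 5.2 gives $E_2\ge7/4$.

If $\rho$ is badly approximable, we may take $\nu=2$ in all three theorems. The convergents of $\rho$ satisfy the hypothesis of Theorem 5.1, and the ratios of their successive denominators are bounded. As $N_p$ is nonincreasing, that bound extends to all small $\epsilon$. □

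## 6 Conclusions

In three or more variables, the $\epsilon^{-2}$ lower bound for exact linesearches holds for every continuous memoryless choice of descent direction, and neither convexity nor additional smoothness removes it. In two variables, and for linear rules, it always holds when only the gradient is Lipschitz continuous. For smoother functions, the exponent two persists exactly when the rotation number is rational or a Liouville number. Arbitrarily small skew-symmetric perturbations of the identity can thus lower the exponent to $7/4$ or $5/3$.

The planar picture is not complete. The bounds of Theorem 2.2(ii) do not meet when $2<\mu<\infty$ and $2\le p<\mu+1$, a case that concerns a null set of matrices. We have not classified nonlinear rules in the plane. Finally, the planar upper bounds use the monotonicity in (2.2), and we make no such claim for linesearches that pass over a local minimizer to reach a global one.

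## References

H. Akaike. On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. *Annals of the Institute of Statistical Mathematics*, **11**, 1–16, 1959.

J. Bourgain, M. V. Korobkov, and J. Kristensen. On the Morse–Sard property and level sets of $W^{n,1}$ Sobolev functions on $\mathbb R^n$. *Journal für die reine und angewandte Mathematik*, **700**, 93–112, 2015. arXiv:1201.1416.

H. Bouwmeester, A. Dougherty, and A. V. Knyazev. Nonsymmetric preconditioning for conjugate gradient and steepest descent methods. *Procedia Computer Science*, **51**, 276–285, 2015.

Y. Bugeaud. *Approximation by Algebraic Numbers*. Cambridge University Press, 2004.

Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. "Convex until proven guilty": dimension-free acceleration of gradient descent on non-convex functions. *Proceedings of the 34th International Conference on Machine Learning*, 2017.

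Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, **184**, 71–120, 2020.

C. Cartis, N. I. M. Gould, and Ph. L. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization. *SIAM Journal on Optimization*, **20**(6), 2833–2852, 2010.

C. Cartis, N. I. M. Gould, and Ph. L. Toint. On the complexity of the steepest-descent method with exact linesearches. Report NAXYS-16-2012, University of Namur, 2012.

C. Cartis, N. I. M. Gould, and Ph. L. Toint. Worst-case evaluation complexity and optimality of second-order methods for nonconvex smooth optimization. arXiv:1709.07180, 2017.

E. de Klerk, F. Glineur, and A. B. Taylor. On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions. *Optimization Letters*, **11**, 1185–1199, 2017.

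S. Gratton, C.-K. Sim, and Ph. L. Toint. Refining asymptotic complexity bounds for nonconvex optimization methods, including why steepest descent is $o(\epsilon^{-2})$ rather than $O(\epsilon^{-2})$. arXiv:2408.09124, 2024.

A. Hollender and M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. *Mathematical Programming*, 2025.

Z. Kalousek. Steepest descent method with random step lengths. *Foundations of Computational Mathematics*, **17**, 359–422, 2017.

Yu. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer Academic Publishers, 2004.

W. Ou, A. Paudice, and X. Wang. Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization. arXiv:2612.42959, 2027.

Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. *Mathematische Annalen*, **264**, 495–515, 1983.

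D. Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438, 2026.

H. Zhou, C. Liu, and T. Suzuki. Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689, 2026.
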